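# A Computational Threshold for Aggregating Agents' Judgments

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy can be learned from human judgments by asking a few people many questions, or many people a few. We study this choice for linear concepts in the PAC aggregation model of Zhang and Conitzer. Suppose that on every instance, a fraction at least $1/2+\theta$ of the agents agree with the ground truth. Then one random question per agent is statistically enough. We show that it is far from enough computationally. Under the subexponential Learning with Errors assumption, reaching error $\varepsilon$ in dimension $n$ in polynomial time takes $n^{1-o(1)}/(\theta\varepsilon)$ questions *per agent*, however many agents are recruited. This matches the cost of learning each agent separately and taking a vote. For polynomially small $\theta$ and $\varepsilon$, nearly the same bound follows from the ordinary Learning with Errors assumption. The proofs rest on a general reduction in which a crowd of linear agents imitates independent label noise.

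## Introduction

When an automated system must make contested decisions, its designers often turn to the people affected. They show each participant some cases, record her verdicts, and fit one policy to all the verdicts (Noothigattu et al. 2018). Participants are much easier to attract than to keep. A website may collect a dozen answers from each of a million visitors, while hardly anyone will answer ten thousand questions.

Zhang and Conitzer (2019) introduced PAC judgment aggregation to compare such designs. In their model, every agent holds a noisy version of a correct concept and labels random examples accordingly. They give two general methods. The first pools all reports and minimizes the empirical error. It works with a single answer per agent, but may be intractable. The second learns every agent's concept and takes a majority vote. It is efficient whenever the concept class is efficiently learnable, but it requires long interviews. For linear concepts they also obtain efficient algorithms with short interviews, assuming independent attributes and independent noise in the weights. They ask whether similar results hold under other assumptions.

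There is reason to hope so. Each agent is perfectly consistent with a linear rule, and the learner knows which answers came from whom. Can an efficient algorithm use this to trade depth for breadth? If two answers per agent are too few, do $\sqrt n$ suffice? Does it matter whether the questions are random or designed?

We show that, in the worst case, essentially no such trade is possible. With random questions, an efficient algorithm must ask each agent almost as many questions as majority voting does. Below this threshold, polynomially many additional agents do not help. By contrast, if the learner may put the same question to several agents, then one answer per agent suffices.

We first state the model and our hardness assumptions. We then prove a general reduction from learning with independent noise to aggregation. Next, we use it to locate the threshold in the linear model. We close with the limitations of the results and some open problems.

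### Related Work

The closest line of work is *learning with Massart noise* (Massart and Nédélec 2006), in which each label is flipped independently with an instance-dependent probability of at most $\eta<1/2$. For halfspaces, label error close to $\eta$ is efficiently achievable (Diakonikolas, Gouleakis, and Tzamos 2019). Doing much better is hard for statistical query algorithms (Chen et al. 2020; Diakonikolas and Kane 2022), and under subexponential Learning with Errors (Diakonikolas et al. 2022). With unrestricted noise, even weak learning is hard (Daniely 2016; Tiegel 2023). These results concern independent examples and do not require the noise to come from linear labelers. Here, each agent supplies a long list of examples that is itself linearly separable.

A second line is *learning from batches or related tasks*. For list-decodable linear regression, under distributional assumptions, batches of dimension-independent size permit efficient algorithms (Das et al. 2023; Diakonikolas et al. 2025). Two comparisons per voter can identify a population of linear preferences (Ge et al. 2026), and pooling data from nearby sources is statistically useful (Crammer, Kearns, and Wortman 2008). Deng and Qiao (2024) show that the empirical minimization problem arising in collaborative learning with different labeling functions is NP-hard. Our bounds apply to every efficient algorithm, whatever hypothesis it outputs. We know of no earlier bound of this kind for linear agents who each label nearly as many examples as the dimension.

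Our proofs borrow several ideas from *cryptography and circuit complexity*. Deriving hardness of learning from decryption goes back to Kearns and Valiant (1994). Klivans and Sherstov (2009) applied this idea to lattice-based encryption (Regev 2009). Approximating a periodic function by a polynomial threshold of square-root degree is the idea of Aspnes et al. (1994). We also use secret sharing by polynomials (Shamir 1979), masks that cancel along the edges of a graph (Chaum 1988), and the fact that Gaussian noise survives a noisy hint (see Kim et al. 2023). The new ingredient is a randomized linear classifier that decrypts, and whose answers and mistakes can be simulated without the key.

## The Efficient PAC Aggregation Model

A small example shows where the difficulty lies.

**Example 1.** Table 1 lists the judgments of three agents on four cases. The ground truth is $\operatorname{sgn}(x_1)$. Dana uses $\operatorname{sgn}(x_1+x_2-1)$, Eli uses $\operatorname{sgn}(x_1+x_2+1)$, and Fay uses $\operatorname{sgn}(x_1-x_2-1)$.

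| $x_1$ | $x_2$ | Truth | Dana | Eli | Fay |
|---|---|---|---|---|---|
| $1$ | $1$ | $+$ | $+$ | $+$ | $-$ |
| $1$ | $-1$ | $+$ | $-$ | $+$ | $+$ |
| $-1$ | $1$ | $-$ | $-$ | $+$ | $-$ |
| $-1$ | $-1$ | $-$ | $-$ | $-$ | $-$ |

Table 1: Three linear agents whose majority is always right.

With complete reports, we can fit each agent by linear programming and then vote. Now suppose that Fay sees only the first two cases and Eli only the last two. Neither report determines its author's concept, and no linear rule fits the pooled reports.

A *linear concept* is a map $x\mapsto\operatorname{sgn}(w\cdot x)$ on $\mathbb R^n$, where $\operatorname{sgn}(0)=1$.

**Definition 1** (PAC Aggregation in the Linear Model)**.** An instance consists of a distribution $\mathcal D$ on $\mathbb R^n$, a linear ground truth $c^*$, and a distribution $\nu$ over linear concepts. It has *margin* $\theta$ if, for every $x$ in the support of $\mathcal D$,
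$$\Pr_{c\sim\nu}[c(x)=c^*(x)]\ge \tfrac12+\theta .$$

1. The concepts of $m$ agents are drawn independently from $\nu$.
2. Each agent labels her own $\ell$ independent points from $\mathcal D$.
3. The algorithm sees the reports, grouped by agent, and outputs a hypothesis $h$, which may be any circuit. Its *error* is $\Pr_{x\sim\mathcal D}[h(x)\ne c^*(x)]$.

An algorithm solves *$(\theta,\varepsilon,\ell)$-aggregation* if, on every instance with margin $\theta$, its error is at most $\varepsilon$ with probability at least $2/3$.

The margin condition is the noise condition in Theorem 2 of Zhang and Conitzer (2019). Like their two general methods, the algorithm is not told $\mathcal D$ or $\nu$. Only its running time limits $m$. Throughout, $\theta$, $\varepsilon$ and $\ell$ are efficiently computable functions of $n$, the quantities $1/\theta$ and $1/\varepsilon$ are polynomially bounded, and coordinates are given with polynomially many bits.

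Empirical error minimization would be efficient if P = NP, so lower bounds require an assumption. We use *Learning with Errors* (LWE; Regev 2009). Let $\chi$ be the distribution on $\mathbb Z$ with $\chi(t)\propto e^{-\pi t^2/\sigma^2}$, where $\sigma$ is a large constant times $\sqrt d$. For a uniformly random key $s\in\mathbb Z_q^d$, an LWE sample is $(a,\langle s,a\rangle+t \bmod q)$, with $a$ uniform and $t\sim\chi$.

We call LWE *$H$-hard* if, for every polynomially bounded modulus $q$ and all large $d$, no circuit of size $H(d)$ distinguishes LWE samples from uniform ones with advantage $1/H(d)$.

**Assumption 1** (LWE)**.** LWE is $H$-hard for every polynomial $H$.

**Assumption 2** (Subexponential LWE)**.** LWE is $2^{d^{b}}$-hard for every constant $b<1$.

Assumption 2 is that of Diakonikolas et al. (2022), stated for circuits.

## A General Reduction for PAC Aggregation

In this section, we show that a crowd of linear agents can be made no more informative to an efficient learner than independent noisy labels.

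A *source* in dimension $N$ consists of a distribution on points $u\in\mathbb R^N$, a linear target $f$, and a function $\eta(u)$. A sample is a point $u$ with the label $f(u)$, flipped with probability $\eta(u)$. The source has *noise bound* $\eta$ if $\eta(u)\le\eta$ everywhere. Error on a source is measured against $f$.

From now on, $d$ is large and $q$ is the least prime above $d^{10}$. The other parameters may depend on $d$.

**Theorem 1** (Reduction from Independent Noise)**.** *Fix positive integers $k,M,Z$, a number $\lambda\in(0,1]$, and $L\in\{2,\lceil\sqrt d\log d\rceil\}$. For every source with noise bound $\eta$ and every key $s$, there is an instance $I_s$ in dimension $n=N+3+kMd^{O(L)}$ with the following properties.*

1. *The ground truth is $f$, applied to the first $N$ coordinates. The margin is at least $(\rho-2\eta-2/k)/(2Z)$, where $\rho=1/(3d)$ for $L=2$, and $\rho=1-o(1)$ for the larger $L$.*
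2. *Let $\ell\le ZM/\lambda$ and $\gamma>0$. Suppose an algorithm $A$ runs in time $T$ and, for every $s$, has error at most $\varepsilon$ on $I_s$ with probability at least $3/5$. Then an algorithm $B$, which sees only independent samples from the source, has error at most $\varepsilon/\lambda+\gamma$ with probability at least $1/2$. It runs in time $T'=\mathrm{poly}(T,n,d,1/\gamma)$, and the guarantee holds provided that $T'=2^{o(d)}$ and LWE is $T'$-hard.*

*The algorithm $B$ does not depend on the source. Its hypothesis is $u\mapsto h(u,\omega)$, where $h$ is an output of $A$ and $\omega$ is random and independent of $u$.*

We explain the parameters before giving the proof.

**The role of $k$.** Every data point carries $k$ encrypted noisy labels, which we call *ballots*. Most of the ballots are right, which gives the margin. Each agent reads only one ballot per point.

**The role of $L$.** Agents decrypt with a polynomial threshold of degree $O(L)$. A constant degree gives a small advantage. A degree slightly above $\sqrt d$ gives almost perfect decryption, while the dimension $d^{O(L)}$ remains far below the assumed cost of breaking the encryption.

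**The role of $M$.** The domain is divided into $M$ *booths*, and each agent uses an independent decoder in every booth. This alone hides little, because a learner with many agents will often see several questions land in one booth. It does ensure that no decoder is used more than $d$ times, except with negligible probability. The main task is to build a linear decoder that keeps the key hidden over $d$ uses.

**The roles of $Z$ and $\lambda$.** Each agent is informative on only a $1/Z$ fraction of the domain, and only a $\lambda$ fraction of the points are nontrivial. These parameters produce the factors $1/\theta$ and $1/\varepsilon$ in our bounds.

### Linear Decoders

Let $\mathbb T=\mathbb R/\mathbb Z$, represented by $[-1/2,1/2)$, and let $\beta^2=2\sigma^2/(\pi q^2)$.

Fix a loopless multigraph of constant maximum degree on a vertex set $V$ of size $P\in[2d,4d]$. We require every set of at most $P/2$ vertices to have at least as many outgoing edges as vertices. The Margulis expander, with each edge repeated a constant number of times, has this property (see Hoory, Linial, and Wigderson 2006). Orient the edges arbitrarily, and identify $V$ with a subset of $\mathbb Z_q$. For $a\in\mathbb Z_q^d$, write $a(v)=\sum_{i=1}^d a_iv^{i-1}$.

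**Ciphertexts.** Let $\mu(1)=0$ and $\mu(-1)=1/2$. An encryption of $y\in\{-1,1\}$ is a triple $(a,b,z)$. The vector $a$ is uniform in $\mathbb Z_q^d$, and
$$b=\langle s,a\rangle/q+\xi+\mu(y)\in\mathbb T,$$
where $\xi\sim\mathcal N(0,\beta^2)$ is conditioned on $|\xi|\le1/16$. The vector $z$ assigns an independent uniform *tag* $z_e\in[d^3]$ to each edge $e$.

The *view* of a vertex $v$ consists of $a(v)$ and the tags of its incident edges. There are $d^{O(1)}$ possible views. The *basic features* of a ciphertext are $\bar b=\lfloor16b\rfloor/16$ and one indicator for each vertex and each possible view. Its *feature vector* lists all monomials of degree at most $4L+2$ in the basic features. This vector has length $d^{O(L)}$.

**Decoders.** A random decoder for $s$ makes the following independent choices.

- A vector $\kappa\in\mathbb Z_q^V$, uniform subject to $\sum_v\kappa_va(v)=\langle s,a\rangle$ for all $a$. These are $d$ linear equations in $\kappa$ with a Vandermonde matrix.
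- A uniform mask $R_e(t)\in\mathbb T$ for each edge $e$ and each possible tag $t$.
- A value $G_v(\cdot)\sim\mathcal N(0,\beta^2)$ for each vertex $v$ and each possible view.
- A uniform $J\in\{2L,2L+1\}$.

On a ciphertext, the decoder computes a *share* in $\mathbb T$ at each vertex:
$$S_v=-\frac{\kappa_va(v)}q+G_v(\mathrm{view}_v)+\sum_{e\text{ out of }v}R_e(z_e)-\sum_{e\text{ into }v}R_e(z_e).$$
It forms the real number $Y=\bar b+\sum_vS_v$ from the representatives in $[-1/2,1/2)$. Its answer is the sign of
$$Q_J(Y)=\prod_{i=0}^{J-1}\left(\frac{(2i+1)^2}{16}-Y^2\right).$$

Each share depends only on one view, so $Y$ is linear in the basic features. The decoder is therefore a linear concept on feature vectors. Since the masks cancel,
$$\sum_vS_v\equiv-\langle s,a\rangle/q+\sum_vG_v(\mathrm{view}_v)\pmod 1. \tag{1}$$

We will use the following fact twice. If independent uniform masks are placed on the edges of a tree, then their signed sums at the vertices are uniform among all vectors over $\mathbb T$ with sum zero. Indeed, removing leaves one at a time shows that the map from masks to such vectors is a group isomorphism.

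**Lemma 1** (Accuracy)**.** *For every fixed encryption of $y$, the answer of a random decoder satisfies $\mathbb E[y\cdot\mathrm{answer}]\ge\rho$.*

*Proof.* Except with probability $2^{-d}$, we have $|\sum_vG_v(\mathrm{view}_v)|<1/8$. In that case (1) shows that $Y$ is at distance less than $1/4$ from $\mu(y)$ modulo 1. Hence $\cos(2\pi Y)$ is nonzero and has sign $y$.

For $|Y|<L+1/4$, both $Q_{2L}(Y)$ and $Q_{2L+1}(Y)$ have the sign of $\cos(2\pi Y)$. For $|Y|>L+1/4$, they have opposite signs, so the answer is a fair coin. Therefore
$$\mathbb E[y\cdot\mathrm{answer}]\ge\Pr[|Y|\le L]-2^{1-d}.$$

The graph has a spanning tree, so any $P-1$ of the shares are independent and uniform. Let $\Sigma$ be their real sum. Then $|Y|\le|\Sigma|+1$.

The density of $\Sigma$ is symmetric, unimodal and supported in $[-P/2,P/2]$. Thus $\Pr[|\Sigma|\le1]\ge2/P\ge1/(2d)$, which settles the case $L=2$. For the larger $L$, Hoeffding's inequality gives $\Pr[|\Sigma|>L-1]\le2e^{-2(L-1)^2/P}=o(1)$. □

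Now consider several ciphertexts given to one decoder. Call an edge *bad* if two of the ciphertexts have the same tag on it. Call the ciphertexts *spread* if deleting the bad edges leaves a component with more than $d$ vertices.

**Lemma 2** (Simulation)**.** *Let $(a^t,b^t,z^t)_{t\in[p]}$ be ciphertexts, where $p\le d$.*

1. *With probability at least $1-2^{-d}$ over the tags, they are spread.*
2. *Fix spread ciphertexts, and let $g^1,\dots,g^p\sim\mathcal N(0,\beta^2)$ be independent. There is an efficient simulator that receives only the ciphertexts and the values*
$$\phi^t=g^t-\langle s,a^t\rangle/q\in\mathbb T,$$
*and whose output is distributed exactly as the $p$ answers of one random decoder.*

*Proof.* Suppose every component has at most $P/2$ vertices. By expansion, the components have at least $P$ outgoing edges in total, so at least $P/2$ edges are bad. Edges are bad independently, each with probability at most $p^2/d^3\le1/d$. There are $O(P)$ edges, so this event has probability at most $2^{O(P)}d^{-P/2}\le2^{-d}$. Since $P/2\ge d$, the first claim follows.

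For the second claim, use the tags to choose a component $W$ with $|W|>d$, a spanning tree of $W$ without bad edges, and a vertex $v_0\in W$. We make three observations.

First, $v_0$ is incident to an edge that is not bad, so its $p$ views are distinct. The values $G_{v_0}(\mathrm{view}^t_{v_0})$ are therefore independent Gaussians, and we identify them with the $g^t$.

Second, $(\kappa_v)_{v\notin W}$ is uniform, whatever $s$ is. This is because the Vandermonde columns indexed by $W$ have rank $d$, so every assignment outside $W$ has the same number of completions.

Third, distinct ciphertexts use distinct masks on every tree edge, and these masks affect only shares in $W$. Condition on all other choices of the decoder. Then the vectors $(S_v^t)_{v\in W}$ are independent across $t$, and each is uniform subject to its sum. By (1), that sum is
$$\phi^t+\sum_{v\ne v_0}G_v(\mathrm{view}_v^t)-\sum_{v\notin W}S_v^t \pmod 1. \tag{2}$$

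The simulator draws $(\kappa_v)_{v\notin W}$ uniformly. It draws $J$, the masks off the tree, and the tables $G_v$ for $v\ne v_0$ as a decoder would. These determine the shares outside $W$. It then draws the shares in $W$ uniformly subject to (2), and computes the answers. By the three observations, the shares have the correct joint distribution. □

### The Reduction

*Proof of Theorem 1.* **The data points.** With probability $1-\lambda$, the data point is the zero vector, which every linear concept labels 1. Otherwise it is generated as follows.

1. Draw $u$ from the source and $U$ uniformly from $[0,1)$. For $i\in[k]$, let the ballot $y_i$ be $-f(u)$ if the fractional part of $U+i/k$ is less than $\eta(u)$, and $f(u)$ otherwise.
2. Encrypt the $k$ ballots independently under $s$.
3. Draw a booth $j\in[M]$ and a *zone* $r\in[Z]$ uniformly.

The data point consists of $u$, the coordinates $1,r,r^2$, and $kM$ blocks. For each $i$, block $(i,j)$ holds the feature vector of the $i$th ciphertext. The blocks of the other booths are zero.

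Each pair $(u,y_i)$ is distributed as a sample from the source. At most $\eta k+1$ of the ballots are wrong.

**The agents.** An agent draws a slot $i\in[k]$, a zone $r_0\in[Z]$ and a sign $\tau$ uniformly, together with $M$ independent decoders. She places the weights of her $j$th decoder on block $(i,j)$. She adds the term $\tau\Lambda(r-r_0)^2$, where $\Lambda$ exceeds every possible value of $|Q_J(Y)|$. All her other weights are zero. This is a linear concept. It decodes ballot $i$ in zone $r_0$, and answers $\tau$ in every other zone.

**The margin.** Fix a nonzero point $x$ in the support, and let $\eta'=\eta+1/k$. Agents from other zones contribute zero to $\mathbb E[c(x)c^*(x)]$. By Lemma 1,
$$\mathbb E[c(x)c^*(x)]\ge\frac{(1-\eta')\rho-\eta'}Z\ge\frac{\rho-2\eta'}Z .$$
This proves the first claim.

**The real experiment.** Choose $s$ uniformly and run $A$ on $I_s$. Test its hypothesis against $f$ on $O(1/\gamma^2)$ fresh nonzero points, enough to estimate an error rate within $\gamma/2$ with probability $0.98$. Say that the experiment *passes* if the estimate is at most $\varepsilon/\lambda+\gamma/2$. It passes with probability at least $0.58$.

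**Removing the decoders.** Fix an agent and a booth. The number of ciphertexts that she decodes there is binomial with mean $\ell\lambda/(ZM)\le1$. It exceeds $d$ with probability at most $1/d!$. By Lemma 2 and a union bound over the $mM=2^{o(d)}$ decoders, with probability $1-o(1)$ every decoder receives at most $d$ ciphertexts, and they are spread.

We may therefore generate all decoded answers with the simulator, stopping if this event fails. We also drop the conditioning on $|\xi|\le1/16$. These changes affect the experiment by $o(1)$ in total variation.

Now every ciphertext has independent values $\xi,g\sim\mathcal N(0,\beta^2)$, where we draw a dummy $g$ if the ciphertext is not decoded. Put
$$\psi=\xi+g,\qquad \xi_0=(\xi-g)/2 .$$
These are independent, and $\xi_0\sim\mathcal N(0,\beta^2/2)$. Moreover,
$$b=\big(\langle s,a\rangle/q+\xi_0\big)+\psi/2+\mu(y),\qquad \phi=\psi+\mu(y)-b. \tag{3}$$
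Thus the experiment uses $s$ only through the pairs $(a,\langle s,a\rangle/q+\xi_0)$.

**Removing the key.** These pairs can be made from LWE samples. Add a real Gaussian with density proportional to $e^{-\pi t^2/\sigma^2}$ to the second entry of a sample, and divide by $q$. Before division, the total noise has density proportional to
$$e^{-\pi t^2/(2\sigma^2)}\sum_{i\in\mathbb Z}e^{-2\pi(i-t/2)^2/\sigma^2}.$$
By Poisson summation, the sum is constant up to a factor $1\pm2^{-\Omega(d)}$. The resulting noise is therefore $2^{-\Omega(d)}$-close to $\mathcal N(0,\beta^2/2)$. For the same reason, a uniform sample becomes $2^{-\Omega(d)}$-close to uniform on $\mathbb Z_q^d\times\mathbb T$. Computing with $\mathrm{poly}(d)$ bits adds errors of the same order.

Replace all the pairs by uniform ones. This changes the probability of passing by $o(1)$, since otherwise the experiment would be an LWE distinguisher of size at most $T'$. The source points, their targets and their ballots need not be efficiently samplable for this step. They are independent of the LWE samples, so by averaging they can be fixed in the circuit.

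**The algorithm $B$.** In the final experiment, every ciphertext is uniform and independent of the ballots and of $\psi$. By (3), a ballot influences the reports only when it is decoded. At most one ballot per data point is decoded, and together with $u$ it forms an independent sample from the source.

Hence $B$ can produce the reports from source samples alone, and run $A$ on them to obtain $h$. It outputs $u\mapsto h(u,\omega)$, where $\omega$ encodes a uniform booth, zone and $k$ ciphertexts. The test points of the final experiment have exactly this form. That experiment passes with probability at least $0.58-o(1)$. So the error of $B$ is at most $\varepsilon/\lambda+\gamma$ with probability at least $0.56-o(1)$. □

## Tight Bounds in the Linear Model

We now compare what can be done with what Theorem 1 rules out. The proofs for this section are in the appendix.

### Learning Algorithms

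The following upper bounds are standard. The first two are approximate versions of the methods of Zhang and Conitzer (2019).

**Proposition 1.** *On instances with margin $\theta$, each of the following achieves error $\varepsilon$ with probability at least $2/3$.*

1. *Empirical error minimization, with $\ell=1$ and $m=O(n/(\theta\varepsilon)^2)$.*
2. *Majority voting, in polynomial time, with $\ell=O\big(\frac n{\theta\varepsilon}\log\frac1{\theta\varepsilon}\big)$ and $m=O(\log(2/\varepsilon)/\theta^2)$.*
3. *If one point may be shown to several agents, a polynomial-time algorithm with $\ell=1$ and $m=\tilde O(n/(\theta^2\varepsilon))$.*

### Lower Bounds

Our main result is that the number of questions used by majority voting is essentially necessary.

**Theorem 2** (The Threshold)**.** *Suppose Assumption 2 holds. For every constant $\theta_0\in(0,1/2)$ there is a constant $\varepsilon_0>0$ such that, whenever $\theta\le\theta_0$, $\varepsilon\le\varepsilon_0$ and*
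$$\ell\le\frac n{\theta\varepsilon}\cdot2^{-(\log n)^{2/3}},$$
*no polynomial-time algorithm solves $(\theta,\varepsilon,\ell)$-aggregation.*

**Dependence on $n$, $\theta$ and $\varepsilon$.** The bound matches Proposition 1 in all three parameters, up to a factor $n^{o(1)}$. It applies even if 99% of the agents are right on every point and the target error is a small constant.

**No tradeoff between $m$ and $\ell$.** Any algorithm needs $m=\Omega(1/\theta^2)$ agents, since on a one-point domain it must determine the bias of a coin. So, up to factors $n^{o(1)}$, the efficient designs are exactly those with $m\ge1/\theta^2$ and $\ell\ge n/(\theta\varepsilon)$. A polynomial surplus of either resource does not make up for a shortage of the other.

**Random versus designed questions.** By the third part of Proposition 1, repeating questions across agents reduces the requirement from $n^{1-o(1)}/(\theta\varepsilon)$ answers per agent to one.

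For polynomially small $\theta$ and $\varepsilon$, the ordinary LWE assumption suffices. The result holds even for binary weights, the class for which Zhang and Conitzer give an efficient algorithm under independence assumptions.

**Theorem 3** (Small Margins, Binary Weights)**.** *Fix $\zeta>0$. Let $\theta,\varepsilon\le n^{-\zeta}$ and $\ell\le n^{1-\zeta}/(\theta\varepsilon)$. Under Assumption 1, no polynomial-time algorithm solves $(\theta,\varepsilon,\ell)$-aggregation. Under Assumption 2, no algorithm running in time $2^{n^{c}}$ does, for some $c=c(\zeta)>0$. Both statements hold even if the ground truth and all agents have weights in $\{-1,1\}^n$.*

Finally, one might replace the margin condition by the promise that every agent is close to the ground truth. Pooling single answers then gives an accurate hypothesis, given unlimited time. An efficient algorithm cannot even beat a coin flip by a constant.

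**Theorem 4** (Nearly Unanimous Crowds)**.** *Suppose Assumption 2 holds. Fix $\gamma>0$, and let $\ell\le n\,2^{-(\log n)^{2/3}}$. No polynomial-time algorithm achieves error at most $1/2-\gamma$, with probability $2/3$, on all instances in which every agent has error at most $\gamma$.*

## Discussion

Statistically, an agent's answers can be replaced by answers from other agents. We have shown that this can fail for efficient algorithms, even when every agent is a linear classifier. In the worst case, learning the agents one at a time is close to optimal.

The results have limits. They rest on cryptographic assumptions, and the hard instances are artificial. They show that efficient algorithms with short random interviews must use more than linearity and a correct majority. They do not suggest that typical survey data are hard. The hard populations also contain no substantial group that holds exactly the ground truth, so we make no claim about that case.

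Several questions remain. Can the factor $n^{o(1)}$ in Theorem 2 be made polylogarithmic? Does a similar threshold hold for simpler agents, such as conjunctions? Which assumptions on $\mathcal D$ alone make short interviews sufficient for every population? For the design of surveys, the results give a simple recommendation: when participants will answer only a few questions, the questions should be reused.

# Omitted Proofs

## Proof of Proposition 1

For the first part, the margin condition implies that a hypothesis of error $\varepsilon'$ disagrees with a random report with probability at least $2\theta\varepsilon'$ more than $c^*$ does. Linear concepts have VC dimension $n$, so uniform convergence gives the claim.

For the second part, fit a linear concept $\hat c$ to each agent $c$ by linear programming. With the stated $\ell$, the expected disagreement between $\hat c$ and $c$ is at most $\theta\varepsilon/20$ (Blumer et al. 1989). By Markov's inequality, the points $x$ with $\Pr[\hat c(x)\ne c(x)]>\theta/2$ have mass at most $\varepsilon/10$. At every other point, the fitted concepts are independently correct with probability at least $1/2+\theta/2$. Their majority errs there with probability at most $e^{-m\theta^2/2}\le\varepsilon/10$. The expected error is thus at most $\varepsilon/5$, and Markov's inequality finishes the proof.

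For the third part, draw $K=\tilde O(n/\varepsilon)$ points and show each to $O(\log K/\theta^2)$ new agents. With probability at least $0.9$, all $K$ majority labels are correct. Fit a linear concept to these labels. □

## Proof of Theorem 2

We use the main theorem of Diakonikolas et al. (2022), in the testing form in which they prove it.

**Fact 1.** *Under Assumption 2, there is a constant $c_0>0$ such that the following holds for every sufficiently small constant $\eta>0$. No polynomial-time algorithm, given independent labeled examples in dimension $N$, distinguishes the following two cases with probability $9/10$.*

1. *The examples come from a source with noise bound $\eta$ and average noise rate $o(1)$.*
2. *Every classifier disagrees with the label with probability at least $c_0\eta$.*

Our reduction passes the points of these examples through unchanged.

Choose such an $\eta$ with $\eta<(1/2-\theta_0)/3$. Let $\varepsilon_0=c_0\eta/4$, and suppose that $A$ solves $(\theta,\varepsilon,\ell)$-aggregation in polynomial time. Given $N$, set $n=2N$. Apply Theorem 1 with
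$$d=\lceil(\log n)^{5/4}\rceil,\quad L=\lceil\sqrt d\log d\rceil,\quad k=\lceil1/\eta\rceil,\quad Z=\lfloor\theta_0/\theta\rfloor,\quad \lambda=\varepsilon/\varepsilon_0,\quad\gamma=\varepsilon_0 .$$
Take $M$ as large as dimension $n$ allows, and pad with zeros. Then $M=n\,2^{-(\log n)^{5/8+o(1)}}$.

The margin is at least $(1/2-2\eta-o(1))/Z\ge\theta_0/Z\ge\theta$. For large $n$ we also have
$$\frac{ZM}\lambda\ge\frac{\theta_0\varepsilon_0M}{2\theta\varepsilon}\ge\ell .$$
Finally, $T'=\mathrm{poly}(n)=2^{O(d^{4/5})}$, so Assumption 2 supplies the required hardness.

In the first case of Fact 1, with probability at least $1/2$, the hypothesis of $B$ disagrees with the labels at a rate of at most $2\varepsilon_0+o(1)=c_0\eta/2+o(1)$. In the second case, every hypothesis, randomized or not, does so at a rate of at least $c_0\eta$. Running $B$ a constant number of times and estimating these rates distinguishes the cases, a contradiction. □

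## Proof of Theorem 3

We first construct a hard source from ordinary LWE. The construction is a simplified variant of those of Diakonikolas and Kane (2022) and Diakonikolas et al. (2022), which also use parallel slabs with slightly different spacings.

**Lemma 3.** *There is a family of sources in dimension $O(d^2)$, with noise bound $d^{-2}$ and $O(d)$-bit coordinates, that has the following property. Suppose an algorithm runs in time $T'=2^{o(d)}$ and achieves error $d^{-13}$ on each source with probability at least $1/2$. Then LWE can be distinguished with constant advantage in size $\mathrm{poly}(T',d)$.*

*Proof.* For prime $q$, LWE reduces in polynomial time to the variant whose key is drawn from $\chi^d$ (Applebaum et al. 2009). We use this variant. At a cost of $2^{-\Omega(d)}$ per value, assume that all entries of the key and all noise values have absolute value at most $d$. Let $v=(-s,1)\in\mathbb Z^{d+1}$.

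*Samples on the torus.* Let $I\subseteq\mathbb T$ be an arc. Take an LWE sample, add a uniform vector from $[0,1)^{d+1}$, and divide by $q$. Add a uniform element of $I$ to the last coordinate. Call the result, reduced modulo 1, $w\in[0,1)^{d+1}$.

The first $d$ coordinates of $w$ are uniform. Given them, $\langle v,w\rangle$ modulo 1 is a uniform element of $I$ plus an independent error of size at most $(d^2+d+1)/q<d^{-7}$. Hence the density $p_I(w)$ has three properties:

- It is at most $1/|I|$ everywhere.
- It equals $1/|I|$ if $\langle v,w\rangle$ lies in $I$, at distance at least $d^{-7}$ from its ends.
- It is zero if $\langle v,w\rangle$ is at distance at least $d^{-7}$ from $I$.

*Samples on the cube.* Let $F\in[d,d+1]$. Draw $K$ uniformly from $\{-d-1,\dots,d\}^{d+1}$, and accept $u=(w+K)/F$ if it lies in $[-1,1]^{d+1}$. For every $w$, the acceptance probability is at least $(d/(d+1))^{d+1}\ge1/4$. Relative to the uniform distribution on the cube, an accepted point therefore has density within a factor 4 of $p_I(Fu\bmod 1)$. If the LWE samples are replaced by uniform ones, it is exactly uniform on the cube.

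Let $\mathcal D_+$ be this distribution for $F=d$ and $I=[-d^{-5},d^{-5}]$. Let $\mathcal D_-$ be the one for $F=d+d^{-3}$ and $I=\mathbb T\setminus(-4d^{-5},4d^{-5})$. With probability $d^{-8}$, the source outputs a point of $\mathcal D_+$ with label 1. Otherwise it outputs a point of $\mathcal D_-$ with label $-1$.

Write $t=\langle v,u\rangle$, so that $|t|\le2d^2$. Define $f(u)=1$ exactly when $|dt|\le2d^{-5}$. This is a linear concept in the monomials of $u$ of degree at most two, which we take as the coordinates of the source.

*The noise bound.* If $f(u)=1$, then $|(d+d^{-3})t|\le3d^{-5}$. So $\mathcal D_-$ has density zero at $u$, and the label is always right.

Now suppose that $f(u)=-1$ and that $\mathcal D_+$ has positive density at $u$. Then $dt=j+\alpha$ for an integer $j$ with $1\le|j|\le3d^3$ and a number $|\alpha|\le2d^{-5}$. Thus
$$(d+d^{-3})t\equiv jd^{-4}+\alpha(1+d^{-4})\pmod 1 .$$
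The right side has absolute value between $d^{-4}/2$ and $4/d$. So $\mathcal D_-$ has density at least $1/4$ at $u$, while $\mathcal D_+$ has density at most $2d^5$. The probability of a wrong label is therefore at most $16d^{-3}\le d^{-2}$.

*Hardness.* On the set $|dt|\le d^{-5}/2$, the density of $\mathcal D_+$ is at least $d^5/8$. Under the uniform distribution, $t$ is symmetric and unimodal, so this set has uniform measure at least $d^{-8}/4$. Hence $\mathcal D_+(f=1)\ge d^{-3}/32$.

A hypothesis with error at most $d^{-13}$ must then output 1 with probability at least $d^{-3}/32-d^{-5}$ under $\mathcal D_+$, and at most $2d^{-13}$ under $\mathcal D_-$. With uniform samples in place of LWE samples, the two probabilities are equal. Estimating them from $\mathrm{poly}(d)$ fresh points gives the distinguisher.

*Precision.* Round $u$ down to a grid of spacing $2^{-d}$, and discard the cells on which $f$ is not constant. The densities are polynomially bounded, so these cells have mass $2^{-\Omega(d)}$. The distinguisher need not discard them. On every remaining cell, the noise rate is an average of rates that are at most $d^{-2}$. □

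We return to Theorem 3. Let $d=\lceil n^{c'}\rceil$ for a small constant $c'>0$. Apply Theorem 1 to the sources of Lemma 3, with
$$L=2,\quad k=d^2,\quad Z=\lfloor1/(8d\theta)\rfloor,\quad\lambda=2\varepsilon d^{13},\quad\gamma=d^{-13}/2,\quad M=\lfloor n/d^{C}\rfloor,$$
where $C$ is a large absolute constant. If $c'$ is small enough in terms of $\zeta$ and $C$, then $Z\ge1$, $\lambda\le1$, and
$$\frac{ZM}\lambda\ge\frac n{d^{C+15}\theta\varepsilon}\ge\ell .$$
The margin is at least
$$\frac{1/(3d)-4d^{-2}}{2Z}\ge\frac1{8dZ}\ge\theta .$$

Next we make the weights binary. The target and each decoder act on a finite set of $O(d)$-bit points in dimension $d^{O(1)}$. By the standard bound on solutions of linear programs, they have equivalent integer weights with $d^{O(1)}$ bits. The zone term also needs only $d^{O(1)}$ bits.

Double all weights, and choose $E=d^{O(1)}$ so that they have absolute value at most $2^E$. Replace each coordinate $x_i$ by the $E+1$ coordinates $x_i,x_i,2x_i,\dots,2^{E-1}x_i$. Every even integer of absolute value at most $2^E$ is a signed sum of $1,1,2,\dots,2^{E-1}$. So all concepts now have weights in $\{-1,1\}$. For large enough $C$ the dimension is at most $n$, and we pad with zero coordinates.

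An aggregation algorithm with running time $T$ thus gives an algorithm with running time $\mathrm{poly}(T,n)$ and error at most $\varepsilon/\lambda+\gamma=d^{-13}$ on every source of Lemma 3. For $T=\mathrm{poly}(n)=\mathrm{poly}(d)$, this contradicts Assumption 1. For $T=2^{n^{c'/3}}$, all running times are $2^{O(d^{1/3})}$, which contradicts Assumption 2. □

## Proof of Theorem 4

Take the noiseless source in which $u$ is uniform on $\{-1,1\}$ and $f(u)=u$. Apply Theorem 1 with $k=Z=\lambda=1$, and with $d$, $L$ and $M$ as in the proof of Theorem 2. Then $\ell\le M$.

An agent's rate of disagreement with $u$ is an average over $M$ independent decoders. By Lemma 1, its expectation is $o(1)$. By Hoeffding's inequality, it is at most $\gamma/4$ except with probability $e^{-\Omega(M)}$. Condition $\nu$ on this event, which changes the reports of polynomially many agents by $o(1)$ in total variation.

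Delete the coordinate $u$, which no agent uses, and let $c^*$ be any agent of the conditioned population. Every agent then has error at most $\gamma/2$.

Suppose that $A$ achieves error at most $1/2-\gamma$ on these instances. Regard it as an algorithm for $I_s$ that ignores the first coordinate. With probability at least $2/3-o(1)$, its error against $f$ is at most $1/2-3\gamma/4$. Theorem 1, applied with slack $\gamma/4$, then yields a hypothesis $u\mapsto h(u,\omega)$ with error at most $1/2-\gamma/2$. But $h$ ignores $u$, and $\omega$ is independent of $u$. The error of this hypothesis is therefore exactly $1/2$, a contradiction. □
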